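# Exact Robustness Margins of Switching Nonlinear Feedback Systems against Large Time-Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider discrete-time nonlinear MIMO feedback systems described only by fading-memory bounds on their frozen-time open-loop gains, their frozen-time closed-loop gains and their time-variation. Provided the smaller of the two gain bounds is bounded in time, a recursion gives the exact worst-case $\ell_\infty$ gain over all nonlinear loops consistent with this information. One scalar loop attains the worst case at all times. This replaces the sufficient condition of Sung, Patil and Safonov by a necessary and sufficient one. When the closed-loop gain bound exceeds an explicit constant, two sharp limits follow. The first bounds the average variation rate, does not depend on the averaging window, and allows a given fraction of destabilizing snapshots. The second bounds the variation per step and improves the bound of Zames and Wang.

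## I. Introduction

Frozen-time analysis infers the stability of a time-varying feedback loop from the time-invariant loops obtained by stopping its clock. Desoer [2] did this for slowly varying stable matrices, and Solo [3] allowed some of the matrices to be unstable. Zames and Wang [4] gave an explicit tolerable variation rate for linear operators with exponentially fading memory. Related input-output results appear in [5] and [6].

The closest earlier work is that of Sung, Patil and Safonov [1]. Motivated by adaptive switching control, they admit nonlinear loops, destabilizing snapshots and occasional large variations. Their main theorem is a sufficient condition on products of one-step growth factors. The bound they derive on the $N$-step average variation rate tends to zero exponentially as $N$ grows. For finite-dimensional state-space models, Gao, Liberzon, Liu and Başar [7] and Liu [8] obtained sufficient conditions on total variation that need no averaging window, and [8] admits unstable instantaneous dynamics. These conditions use the constants of Lyapunov functions and do not cover general operators with memory. None of the criteria above determines how much variation a given set of frozen-time input-output bounds can tolerate.

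We answer that question for the nonlinear loops of [1].

1. Theorem 1 gives the exact worst-case gain for arbitrary time-varying bounds, subject to the boundedness assumption (4). No valid criterion that uses the same information can certify more.
2. Theorem 2 gives the critical average variation rate when a given fraction of the snapshots may be destabilizing.
3. Theorem 3 gives the critical variation per step, and the exact gain below it.

The last two results are sharp when the frozen closed-loop gain bound exceeds an explicit constant. Necessity always refers to the whole class of nonlinear loops satisfying the bounds. For nonlinear loops, the order of two factors in the closed-loop operator of [1] must also be reversed; Example 1 shows that the theorem of [1] fails otherwise.

Several ingredients are borrowed. The comparison with a frozen loop in fading-memory norms comes from [1] and [4]. Affine bounds on accumulated variation and on unstable time follow [7]–[9], and a logarithmic charge for a switch is familiar from average dwell time [9]. Building a worst-case operator around a single trajectory is the method of converse small-gain theorems [10] and of performance estimation [11]. The envelope (5b) is McShane's [12].

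Sections II and III fix the setting and the problem. Section IV states the results, Section V compares them with [1] and [4], and Section VI applies them to plant variation. Section VII contains examples and Section VIII concludes. The longer proofs are in the appendices.

## II. Preliminaries

The norm $|\cdot|$ on $\mathbb R^m$ is Euclidean unless stated otherwise.

**Definition 1** (*Signals and Histories*): A signal is a map $x:\mathbb Z\to\mathbb R^m$ that vanishes for all sufficiently negative times. Its history at time $t$ is $x_t=(x(t),x(t-1),\dots)$. For a history $\phi=(\phi_0,\phi_1,\dots)$ and a weight $\eta\ge1$, put
$$\|\phi\|_{\eta\infty}=\max_{k\ge0}\eta^{-k}|\phi_k|.$$
We also write $\|x\|_{\infty,t}=\max_{n\le t}|x(n)|$ and $(\mathcal Tx)(t)=x(t-1)$. □

**Definition 2** (*Snapshots and Loops*): A snapshot is a map $g$ from histories to $\mathbb R^m$ with $g(0)=0$. Its gain is
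$$\|g\|_{\eta\infty}=\sup_{\phi\ne0}|g(\phi)|/\|\phi\|_{\eta\infty}\in[0,\infty].$$
A loop is a sequence $G=(g_t)_{t\in\mathbb Z}$ of snapshots, acting by $(Gx)(t)=g_t(x_t)$. The loop frozen at time $\tau$ acts by $(G_\tau x)(t)=g_\tau(x_t)$. □

The feedback system is $\Sigma=(I-G\mathcal T)^{-1}F$. With $w=Fu$, it reads
$$x(t)=w(t)+g_t(x_{t-1}).\tag{1}$$

**Definition 3** (*Frozen Closed Loop*): We denote by $s_\tau$ and $l_\tau$ the snapshots of the time-invariant operators $(I-G_\tau\mathcal T)^{-1}$ and $G_\tau\mathcal T(I-G_\tau\mathcal T)^{-1}$. The $\tau$-residual of a signal $z$ is $v_\tau(t)=z(t)-g_\tau(z_{t-1})$. □

**Lemma 1:** For finite $L$, the bound $\|l_\tau\|_{\eta\infty}\le L$ holds if and only if, for every signal $z$ and every $t$,
$$|g_\tau(z_{t-1})|\le L\max_{k\ge1}\eta^{-k}|v_\tau(t-k)|.\tag{2}$$
Moreover, $\|s_\tau\|_{\eta\infty}=1+\|l_\tau\|_{\eta\infty}$.

*Proof:* The map $z\mapsto v_\tau$ is a bijection of the set of signals, inverted by forward substitution. On the history of $v_\tau$ at time $t$, the snapshot $l_\tau$ takes the value $g_\tau(z_{t-1})$, and $s_\tau$ takes the value $v_\tau(t)+g_\tau(z_{t-1})$. The vector $g_\tau(z_{t-1})$ does not depend on $v_\tau(t)$. Taking $v_\tau(t)=0$ gives the first claim. For the second, "$\le$" is the triangle inequality. To get "$\ge$", take $v_\tau(t)$ in the direction of $g_\tau(z_{t-1})$, with length equal to the maximum in (2). ∎

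**Remark 1:** In [1], $l_\tau$ is defined through $(I-G_\tau\mathcal T)^{-1}G_\tau\mathcal T$. The two orders agree for linear loops. The proof in [1] uses that the operator equals $(I-G_\tau\mathcal T)^{-1}-I$. For nonlinear loops this requires the order in Definition 3. □

## III. Problem Formulation

Fix $\sigma\ge1$. The *frozen-time data* are numbers $a_\tau\in[0,\infty]$ and $L_\tau(\eta)\in[0,\infty]$, for $\tau\in\mathbb Z$ and $\eta\ge1$, together with a finite pseudometric $D$ on $\mathbb Z$. A loop is *admissible* if, for all $\tau,\nu,\eta$,
$$\|g_\tau\|_{\sigma\infty}\le a_\tau,\qquad \|l_\tau\|_{\eta\infty}\le L_\tau(\eta),\qquad \|g_\tau-g_\nu\|_{\sigma\infty}\le D(\tau,\nu).\tag{3}$$
An infinite entry carries no information, and any product containing it is read as $\infty$. Throughout we assume
$$A:=\sup_\tau\min\Big\{a_\tau,\inf_{\eta\ge1}L_\tau(\eta)\Big\}<\infty.\tag{4}$$

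Bounds $\|g_t-g_{t-1}\|_{\sigma\infty}\le\delta_t$ on consecutive snapshots correspond to $D(\tau,\nu)=\sum_{i=\tau+1}^{\nu}\delta_i$ for $\tau\le\nu$. We call this the *path metric* of $(\delta_t)$. By Lemma 1, bounds on $s_\tau$ are bounds on $l_\tau$. The data can therefore express every gain that enters Theorem 1 of [1].

Since $\|w\|_{\infty,t}\le\|F\|_\infty\|u\|_{\infty,t}$, with equality when $F$ is a multiple of the identity, we take $F=I$. Inputs start at time $0$, and other starting times are handled by shifting the data. A loop is *stable with gain at most $\gamma$* if $|x(t)|\le\gamma\|w\|_{\infty,t}$ for all such inputs and all $t$.

**Problem 1:** For each $t\ge0$, find the least constant $X(t)$ such that $|x(t)|\le X(t)\|w\|_{\infty,t}$ for every admissible loop and every input. Decide when all admissible loops are stable. □

## IV. Main Results

Put $R(-1)=0$ and $X(0)=R(0)=E_\tau(0)=1$. For $t\ge1$ and $\tau,\nu\in\mathbb Z$, define in turn
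$$b_\nu(t)=\min\Big\{a_\nu R(t-1),\ \inf_{\eta\ge1}L_\nu(\eta)\max_{1\le k\le t}\eta^{-k}E_\nu(t-k)\Big\},\tag{5a}$$
$$B_\tau(t)=\inf_\nu\big\{b_\nu(t)+D(\tau,\nu)R(t-1)\big\},\tag{5b}$$
$$X(t)=1+B_t(t),\qquad R(t)=\max\{\sigma^{-1}R(t-1),X(t)\},\tag{5c}$$
$$E_\tau(t)=1+\min\big\{D(\tau,t)R(t-1),\ B_t(t)+B_\tau(t)\big\}.\tag{5d}$$
For an input bounded by $1$, the quantities $B_\tau(t)$, $R(t)$ and $E_\tau(t)$ will bound $|g_\tau(x_{t-1})|$, $\|x_t\|_{\sigma\infty}$ and the $\tau$-residual of $x$.

By (4), $b_\nu(t)\le A\max\{R(t-1),\max_{n<t}E_\nu(n)\}$. Induction then shows that, for each $t$, all these quantities are bounded uniformly in $\tau$ and $\nu$.

**Theorem 1:** Let the data satisfy (4), and let $m\ge1$.

(i) Every admissible loop satisfies $|x(t)|\le X(t)\|w\|_{\infty,t}$ for all inputs and all $t\ge0$.

(ii) There is an admissible loop whose response to a unit step satisfies $|x(t)|=X(t)$ for all $t\ge0$. It acts on one coordinate only. Its snapshots are positively homogeneous, and Lipschitz on the histories of each fixed length.

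Consequently, all admissible loops are stable if and only if $\sup_tX(t)<\infty$, and this supremum is their worst-case gain.

*Proof:* See Appendix A. ∎

**Remark 2:** Suppose the data depend on $\tau$ only through one of $p$ modes, and a single weight $\eta$ is used. The maximum in (5a) can be updated recursively, so a step of (5) costs $O(p^2)$ operations. □

The explicit criteria below use two consequences of (5). For all $\nu$, $\eta$ and $t\ge1$,
$$X(t)\le1+\big(D(t,\nu)+a_\nu\big)R(t-1),\tag{6}$$
$$X(t)\le1+D(t,\nu)R(t-1)+L_\nu(\eta)\max_{1\le k\le t}\eta^{-k}\big[1+D(\nu,t-k)R(t-k-1)\big].\tag{7}$$
The choice $\nu=t$ recovers the condition of [1].

**Corollary 1:** Let $\sigma<\sigma_0$, and let $D$ be the path metric of $(\delta_t)$. Put
$$c(t)=\sup_{k\ge1}(\sigma/\sigma_0)^kD(t-k,t),\qquad \psi(t)=\max\big\{\sigma^{-1},\min\{a_t,L_t(\sigma_0)c(t)\}\big\}.$$
Let $L<\infty$, and assume $L_t(\sigma_0)\le L$ whenever $L_t(\sigma_0)c(t)<a_t$. Suppose that $\rho\in(0,1)$, that $1\le t_i-t_{i-1}\le\bar t$ for all $i\in\mathbb Z$, and that
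$$\prod_{j=t+1}^{t_i}\psi(j)\le\rho^{t_i-t}\qquad(t_{i-1}\le t<t_i,\ i\in\mathbb Z).\tag{8}$$
Then $\sup_tX(t)\le\sigma^{\bar t-1}(1+L/\sigma_0)/(1-\rho)$.

*Proof:* We have $R(t-k-1)\le\sigma^kR(t-1)$. Hence (6) and (7) with $\nu=t$ give $R(t)\le\psi(t)R(t-1)+1+L/\sigma_0$. Multiplying instances of (8) extends it to all $t<t_i$. Therefore $R(t_i)\le(1+L/\sigma_0)/(1-\rho)$ whenever $t_i\ge0$. Finally, $X(t)\le\sigma^{t_i-t}R(t_i)$ for $t_{i-1}<t\le t_i$. ∎

Condition (8) charges each variation again at later times, through $c(t)$. The next lemma charges it once, and only logarithmically if it is large. Define
$$\varphi(z)=z\quad(0\le z\le1),\qquad \varphi(z)=1+\ln z\quad(z\ge1).$$

**Lemma 2:** Let $1\le\lambda\le\sigma\le\sigma_0$, $a\ge1$, $L>0$ and $U\subset\mathbb Z$. Suppose that $a_t\le a$ for $t\in U$, that $L_t(\sigma_0)\le L$ for $t\notin U$, and that $D$ is the path metric of $(\delta_t)$. Put
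$$\delta^\circ=\min\Big\{\frac1\lambda,\frac{e\sigma_0^2}{L\lambda^3}\Big\},\qquad \kappa_t=\varphi(\delta_t/\delta^\circ)+\mathbf 1_U(t-1)\ln(\lambda a).$$
Then
$$X(t)\le\Big(1+\frac L{\sigma_0}\Big)\sum_{n=0}^t\lambda^{n-t}\exp\Big(\sum_{i=n+1}^t\kappa_i\Big).\tag{9}$$

*Proof:* See Appendix B. ∎

Fix $L>0$ and $a\ge1$. We say that a loop has *variation rate $\mu$ and destabilizing fraction $\theta$* if there are $U\subset\mathbb Z$ and $\alpha\ge0$ with the following properties. First, $\|l_t\|_{\sigma_0\infty}\le L$ for $t\notin U$, and $\|g_t\|_{\sigma\infty}\le a$ for $t\in U$. Second, for all $n<t$,
$$\sum_{i=n+1}^t\|g_i-g_{i-1}\|_{\sigma\infty}\le\mu(t-n)+\alpha,\qquad \#\big(U\cap(n,t]\big)\le\theta(t-n)+\alpha.\tag{10}$$

**Theorem 2:** Let $1<\sigma\le\sigma_0$, $a\ge1$ and $0\le\theta<1$. Define
$$\lambda=\min\big\{\sigma,\ e^{1/3}a^{\theta/(1-\theta)}\big\},\qquad \delta^*=\frac{e\sigma_0^2}{L\lambda^3},\qquad \mu^*=\delta^*\big[(1-\theta)\ln\lambda-\theta\ln a\big].\tag{11}$$
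Assume $L>e\sigma\sigma_0^2/\lambda^3$, that is, $\sigma\delta^*<1$.

(i) If $0\le\mu<\mu^*$, every loop with variation rate $\mu$ and destabilizing fraction $\theta$ is stable, with gain at most
$$\frac{(1+L/\sigma_0)\,(\lambda a)^{\alpha}\,e^{\alpha/\delta^*}}{1-e^{-(\mu^*-\mu)/\delta^*}}.$$

(ii) If $\mu>\max\{\mu^*,0\}$, there is a scalar loop with variation rate $\mu$ and destabilizing fraction $\theta$ for whose step response $\|x\|_{\infty,t}$ grows exponentially. It switches periodically among at most three snapshots. If $\theta=0$, it has $U=\emptyset$, and its period can be any sufficiently large integer $N$, with variation at most $\mu N$ per period.

*Proof:* See Appendix C. ∎

For a bound on the variation at every step, put
$$\Lambda=\min_{j\in\mathbb Z,\,j\ge0}\Big\{j+L\max_{k\ge1}\sigma_0^{-k}|k-j|\Big\}.\tag{12}$$

**Theorem 3:** Let $\sigma\ge1$, $L\ge\sigma_0>1$ and $d>0$. All loops that satisfy
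$$\|l_t\|_{\sigma_0\infty}\le L\quad\text{and}\quad\|g_t-g_{t-1}\|_{\sigma\infty}\le d\qquad\text{for all }t$$
are stable if and only if $d<1/\Lambda$. In that case their worst-case gain is the unique positive solution of
$$\gamma=\Phi(\gamma):=1+\min_{j\in\mathbb Z,\,j\ge0}\Big\{dj\gamma+L\max_{k\ge1}\sigma_0^{-k}\big(1+d|k-j|\gamma\big)\Big\},\tag{13}$$
and $\gamma\le(1+L/\sigma_0)/(1-d\Lambda)$. Sufficiency and this last bound on the gain also hold for $0<L<\sigma_0$.

*Proof:* See Appendix D. ∎

**Remark 3:** The gain bounds in Theorems 2 and 3 do not depend on the starting time. All the upper bounds use only the triangle inequality, so they hold for any norm on $\mathbb R^m$. Theorem 2 leaves the case $\mu=\mu^*$ undecided. For smaller $L$ we have no closed form for the sharp limits, although Theorem 1 still decides each given set of data. □

## V. Comparison with [1] and [4]

Inequality (8) is the hypothesis of [1, Theorem 1]. Corollary 1 assumes that $L_t(\sigma_0)$ is bounded at the times where it is used, whereas the gain constant in [1] is built from $\|s_t\|_\infty$. That constant is obtained by splitting a frozen response into two terms, which requires linearity. Since bounds on $s_t$ are among our data, Theorem 1 gives the best constant that is valid for nonlinear loops.

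For the rest of this section let $\sigma<\sigma_0$ and $\|l_t\|_{\sigma_0\infty}\le L$ for all $t$.

*Average variation.* Corollary 3 of [1] certifies stability when every $N$-step average of the variation is below
$$\frac{e\ln(\sigma_0/\sigma)}{L}\Big(\frac{\sigma}{\sigma_0}\Big)^{N-1}.\tag{14}$$
This tends to zero as $N\to\infty$. A bound $\mu$ on these averages implies (10) with $\alpha=\mu N$. Under the assumptions of Theorem 2 with $\theta=0$, the limit
$$\mu^*=\frac{e\sigma_0^2\ln\lambda}{L\lambda^3},\qquad\lambda=\min\{\sigma,e^{1/3}\},$$
is therefore valid for every $N$. By part (ii), the best possible $N$-step limit converges to $\mu^*$. For small $N$, (14) may exceed $\mu^*$; those cases are covered by Corollary 1.

*Isolated jumps.* Let $\sigma>1$. Suppose the loop makes one jump of size $\delta$ every $N\ge1/\ln\sigma$ steps, and no open-loop bound is available. Lemma 2 with $\lambda=\sigma$ gives stability for
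$$\delta<\delta^\circ\sigma^N/e.\tag{15}$$
For the same data, (8) with any $\rho<1$ and any $(t_i)$ requires
$$\delta\le\sigma_0^{\,n}/(\sigma L),\qquad n=\lceil\sqrt N\rceil.\tag{16}$$
To see this, note that $\ln(\sigma\psi)\ge0$ at all times. At the $n$ times beginning with a jump, $\ln(\sigma\psi)\ge\ln(\sigma L\delta)-n\ln(\sigma_0/\sigma)$. Condition (8) forces the sum of $\ln(\sigma\psi)$ over a period to be at most $N\ln\sigma\le n^2\ln\sigma$, which gives (16). The certified jump size thus rises from $e^{O(\sqrt N)}$ to order $\sigma^N$.

*Variation per step.* The bound of Zames and Wang, as restated in [1], is (14) with $N=1$. Taking $j=0$ in (12) gives
$$1/\Lambda\ge e\ln\sigma_0/L\ge e\ln(\sigma_0/\sigma)/L.$$
Freezing at an earlier time, $j>0$, can do better still. Substitute $u=j\ln\sigma_0$ and $v=k\ln\sigma_0$. The minimizing $u$ stays in $[0,L/e]$, so as $\sigma_0\downarrow1$,
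$$\Lambda\ln\sigma_0\to\min_{u\ge0}\Big\{u+L\sup_{v\ge0}e^{-v}|v-u|\Big\}=\min_{u\ge0}\big\{u+L\max(u,e^{-1-u})\big\}.$$
Let $\omega=0.2784\ldots$ solve $\omega=e^{-1-\omega}$. For $L\ge1/\omega$, the last expression decreases on $[0,\omega]$ and increases afterwards. Hence
$$\frac1\Lambda\sim\frac{\ln\sigma_0}{\omega(L+1)}\qquad(\sigma_0\downarrow1).\tag{17}$$
For large $L$, the sharp constant is therefore $1/\omega=3.591\ldots$ in place of $e$.

## VI. Bound on Plant Time-Variation for Adaptive Control

As in [1, Section VI], consider a loop $G=\begin{bmatrix}I\\P\end{bmatrix}K$, where the plant $P$ has snapshots $p_t$. Assume that the controller $K$, including its switching logic, is causal and time-invariant, with $\|(Kx)_t\|_{\sigma\infty}\le k_0\|x_t\|_{\sigma\infty}$ for some $k_0>0$. Only the plant component varies, so
$$\|g_t-g_{t-1}\|_{\sigma\infty}\le k_0\|p_t-p_{t-1}\|_{\sigma\infty}.$$

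Under the frozen-time bounds and assumptions of Theorem 2, the adaptive system tolerates every average plant variation rate below $\mu^*/k_0$, whatever the averaging window. The frozen adaptive loop may be unstable for a fraction $\theta$ of the time, so $\mu^*>0$ leaves room for periods in which no candidate controller stabilizes the plant. Under the assumptions of Theorem 3, the system tolerates every per-step bound below $1/(k_0\Lambda)$. For loops with this special structure we claim sufficiency only.

## VII. Examples

**Example 1** (*The order of the factors*): Let $x=(p,q)\in\mathbb R^2$, $1<\sigma<\sigma_0$ and $0<\epsilon<1$. Put $o(q,q')=\min\{|q|,|q'|\}$ if $qq'<0$, and $o(q,q')=0$ otherwise. Define the Lipschitz snapshots
$$g_\tau(x_t)=\min\Big\{2|p(t)|,\ \frac4\epsilon\,o\big(q(t),q(t-1)\big)\Big\}\,\big(1,(-1)^\tau\epsilon\big).$$
The second component of an output of $G_\tau\mathcal T$ never changes sign, so $(G_\tau\mathcal T)^2=0$. Hence $(I-G_\tau\mathcal T)^{-1}G_\tau\mathcal T=G_\tau\mathcal T$, whose snapshot has $\sigma_0$-gain at most $2\sqrt2\sigma_0$. Also $\|g_t-g_{t-1}\|_{\sigma\infty}\le4\epsilon$. With the order used in [1], small $\epsilon$ thus gives $\psi\equiv\sigma^{-1}$, and (8) holds with $t_i=i$ and any $\rho\in(\sigma^{-1},1)$.

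In a frozen loop with input bounded by $1$ we have $(-1)^\tau q\ge-1$, so $o\le1$. Therefore $\|s_\tau\|_\infty\le1+4\sqrt2/\epsilon$, and the gain constant of [1] is finite. Nevertheless, $x(t)=2^t(1,(-1)^t\epsilon)$ for $t\ge0$ solves (1) with an input supported on $\{0,1\}$.

**Example 2** (*Numerical limits*): Take the constants of [1, Example 2], namely $\sigma=1.2$, $\sigma_0=1.44$ and $L=4.8839$. The minimum in (12) is at $j=1$, which gives $\Lambda=1+3L/\sigma_0^4\approx4.4075$. For $\theta=0$ we get $\delta^*\approx0.668$, so $\sigma\delta^*<1$ and Theorem 2 applies. The last row below assumes that no open-loop bound is available.

| Quantity | Limit from [1], as $\rho\to1$ | Limit obtained here |
|---|---|---|
| Variation per step | 0.101 | 0.227 (sharp) |
| 20-step average | 0.0032 | 0.122 (valid for every window) |
| One jump per 100 steps | at most 6.6, by (16) | $2.0\times10^7$, by (15) |

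**Example 3** (*Linear loops*): The loop in Theorem 1(ii) is nonlinear and may have unbounded memory. The constant $1/\omega$ is nevertheless approached by linear loops with finite memory. Let $\sigma=1$, give $\mathbb R^3$ the maximum norm, and consider
$$\begin{aligned}
p(t)&=w_0(t)+M\,[q_1(t-1)-q_2(t-1-T)],\\
q_1(t)&=w_1(t)+\zeta_t\,p(t-1-T),\\
q_2(t)&=w_2(t)+\zeta_t\,p(t-1).
\end{aligned}$$
Fix $\beta>1$. On the intervals $[n(T+2)-1-T,\ n(T+2)-1]$, let $\zeta$ move linearly between $0$ and $\beta/M$, alternately up and down. Keep it constant between these intervals. The variation per step is at most $d=\beta/(MT)$.

If $\zeta$ is frozen, the two feedback paths cancel, and $p(t)=w_0(t)+M[w_1(t-1)-w_2(t-1-T)]$. We can therefore take $L=M(\sigma_0+\sigma_0^{T+1})+O(1)$ as $M\to\infty$. In the time-varying loop, a unit impulse in $w_0$ at time $0$ gives
$$p(t)=M(\zeta_{t-1}-\zeta_{t-1-T})\,p(t-T-2)\qquad(t\ge1).$$
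Thus $|p(n(T+2))|=\beta^n$, and the loop is unstable.

As $M\to\infty$, $dL\to\beta(\sigma_0+\sigma_0^{T+1})/T$. With $T\sim(1+\omega)/\ln\sigma_0$ and $\sigma_0\downarrow1$, this is asymptotic to $\beta\ln\sigma_0/\omega$, where $\beta>1$ is arbitrary. In this limit, the constant in (17) is optimal for linear loops in the maximum norm. The same example shows that it is optimal within a factor $\sqrt2$ in the Euclidean norm.

## VIII. Conclusion

Under assumption (4), the recursion (5) gives the exact worst-case gain of the nonlinear loops consistent with given frozen-time bounds. When the closed-loop gain bound exceeds the stated constants, the critical average variation rate is (11), and the critical variation per step is the reciprocal of (12). A better criterion for this class must use information beyond (3). The exact limits for linear loops are not determined here, apart from the asymptotic statement in Example 3.

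## Appendix A: Proof of Theorem 1

*Part (i).* Fix $T\ge0$ and let $W=\|w\|_{\infty,T}$. If $W=0$, then $x$ vanishes up to time $T$, so assume $W>0$. Let $v_\tau$ be the $\tau$-residual of $x$. We show by induction on $0\le t\le T$ that
$$|x(t)|\le WX(t),\qquad\|x_t\|_{\sigma\infty}\le WR(t),\qquad|v_\tau(t)|\le WE_\tau(t)\quad\text{for all }\tau.$$
The signals $x$ and $v_\tau$ vanish at negative times and equal $w(0)$ at time $0$. This settles $t=0$.

For $t\ge1$, the first two bounds in (3) and Lemma 1 give $|g_\nu(x_{t-1})|\le Wb_\nu(t)$. The third bound then gives $|g_\tau(x_{t-1})|\le WB_\tau(t)$. The estimates of $|x(t)|$ and $\|x_t\|_{\sigma\infty}$ follow from (1) and (5c). Finally,
$$v_\tau(t)=w(t)+g_t(x_{t-1})-g_\tau(x_{t-1}).$$
The difference of the last two terms has norm at most $WD(\tau,t)R(t-1)$, and also at most $W(B_t(t)+B_\tau(t))$. Hence $|v_\tau(t)|\le WE_\tau(t)$.

*Part (ii).* It suffices to treat $m=1$. For larger $m$, let the scalar snapshots read and write the first coordinate. This preserves (3), because the remaining coordinates can only increase the norms of histories and residuals. Put $X(t)=0$ for $t<0$, so that $R(t)=\|X_t\|_{\sigma\infty}$.

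*Step 1: values along the extremal trajectory.* For $t\ge1$, define
$$y_\tau(t)=X(t)-E_\tau(t)=\max\{B_t(t)-D(\tau,t)R(t-1),\ -B_\tau(t)\}.$$
By (5b), $|B_\tau(t)-B_\nu(t)|\le D(\tau,\nu)R(t-1)$. Both entries of the maximum therefore have this Lipschitz property in $\tau$, and both are at most $B_\tau(t)$. It follows that
$$y_t(t)=X(t)-1,\qquad|y_\tau(t)-y_\nu(t)|\le D(\tau,\nu)R(t-1),\qquad|y_\tau(t)|\le b_\tau(t).\tag{18}$$
We want $g_\tau(X_{t-1})=y_\tau(t)$. We extend these values to narrow cones around the histories $X_{t-1}$.

*Step 2: the cones.* Let $Y_0=0$, and let $Y_t=\sup_\tau|y_\tau(t)|<\infty$ for $t\ge1$. Define the nondecreasing sequences
$$M_k=2\max_{0\le n\le k}\max\{X(n),Y_n\},\qquad\Gamma_1=1,\quad\Gamma_{t+1}=1+M_t\Gamma_t.$$
For a history $\phi$ and $t\ge1$, put
$$\epsilon_t(\phi)=\max_{k\ge0}M_k\,|\phi_k-\phi_{t-1}X(t-1-k)|,\qquad\chi_t(\phi)=\max\{0,\ \phi_{t-1}-\Gamma_t\epsilon_t(\phi)\}.$$

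At most one $\chi_t(\phi)$ is positive. Indeed, suppose $\chi_n(\phi)>0$ and $\chi_t(\phi)>0$ with $n<t$, and let $c=\phi_{t-1}>0$. From $\epsilon_t(\phi)<c$ we get
$$\phi_{n-1}<cX(t-n)+c\le cM_{t-1}.$$
From $\chi_n(\phi)>0$ and $X(n-t)=0$ we get $\phi_{n-1}>\epsilon_n(\phi)\ge cM_{t-1}$, a contradiction.

Now define
$$g_\tau(\phi)=\sum_{t\ge1}y_\tau(t)\chi_t(\phi).$$
On histories of length at most $n$, only the terms with $t\le n$ occur. Thus $g_\tau$ is positively homogeneous, and Lipschitz on such histories. Since $\chi_t(X_{t-1})=1$, (18) gives $X(t)=1+g_t(X_{t-1})$ for $t\ge1$. So $X$ is the step response.

*Step 3: open-loop and variation bounds.* If all $\chi_t(\phi)$ vanish, every inequality required at $\phi$ is trivial. Otherwise, let $\chi=\chi_t(\phi)>0$. Frozen loops are time-invariant, so we may write $\phi=z_{t-1}$ for a signal $z$. Put $c=z(0)$ and $\epsilon=\epsilon_t(\phi)$. Then $\chi=c-\Gamma_t\epsilon$, and
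$$|z(n)-cX(n)|\le\epsilon/M_{t-1-n}\le\epsilon\qquad(n\le t-1).\tag{19}$$
For $0\le n<t$ we have $X(n)\ge1$, so $z(n)\ge\chi X(n)$. Hence $\|\phi\|_{\sigma\infty}\ge\chi R(t-1)$. Since $g_\tau(\phi)=\chi y_\tau(t)$, the first and third bounds in (3) follow from (18) and (5a).

*Step 4: closed-loop bounds.* Let $v_\tau$ be the $\tau$-residual of $z$. We claim that
$$v_\tau(n)\ge\chi E_\tau(n)\qquad(0\le n<t).\tag{20}$$

First let $1\le n<t$. By (19) and the monotonicity of $M_k$, we have $\epsilon_n(z_{n-1})\le\epsilon$. Thus $0<c-\Gamma_n\epsilon\le\chi_n(z_{n-1})\le c$. By Step 2, $g_\tau(z_{n-1})=y_\tau(n)\chi_n(z_{n-1})$, and so
$$v_\tau(n)\ge cX(n)-cy_\tau(n)-(1+Y_n\Gamma_n)\epsilon\ge cE_\tau(n)-\Gamma_t\epsilon\ge\chi E_\tau(n).$$
The last step uses $E_\tau(n)\ge1$.

Now let $n=0$. The value $g_\tau(z_{-1})$ is either zero or $y_\tau(i)\chi_i(z_{-1})$ for a single $i\ge1$. By (19),
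$$\chi_i(z_{-1})\le|z(-i)|\le\epsilon/M_{t-1+i},$$
and $M_{t-1+i}\ge Y_i$. Hence $v_\tau(0)\ge c-\epsilon\ge\chi$, which proves (20).

By (18), (5a) and (20), whenever $L_\tau(\eta)$ is finite,
$$|g_\tau(z_{t-1})|\le\chi\,b_\tau(t)\le L_\tau(\eta)\max_{1\le k\le t}\eta^{-k}|v_\tau(t-k)|.$$
Lemma 1 now gives the second bound in (3). ∎

## Appendix B: Proof of Lemma 2

The function $\varphi$ is increasing and concave with $\varphi(0)=0$, so it is subadditive. It also satisfies
$$e^{\varphi(z)}\ge ez,\qquad e^{\varphi(z)}\ge1+z,\qquad\varphi(z)\le z.$$
Let $C=1+L/\sigma_0$, and let $Q(t)$ be the right side of (9). With $Q(-1)=0$, we have $Q(t)=C+\lambda^{-1}e^{\kappa_t}Q(t-1)$.

We prove $R(t)\le Q(t)$ by induction. The case $t=0$ is clear. Since $\sigma^{-1}R(t-1)\le\lambda^{-1}Q(t-1)\le Q(t)$, it remains to show $X(t)\le Q(t)$. Because $\lambda\le1/\delta^\circ$,
$$1+\lambda\delta_t\le e^{\varphi(\delta_t/\delta^\circ)}.\tag{21}$$

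If $t-1\in U$, apply (6) with $\nu=t-1$. Then (21) gives
$$X(t)\le1+(a+\delta_t)Q(t-1)\le1+a(1+\lambda\delta_t)Q(t-1)\le Q(t).$$

If $t-1\notin U$, let $V_k=D(t-1,t-k)=\sum_{i=t-k+1}^{t-1}\delta_i$, so that $V_1=0$. For $2\le k\le t$, the recursion for $Q$ and the subadditivity of $\varphi$ give
$$Q(t-1)\ge\lambda^{-k}e^{\varphi(V_k/\delta^\circ)}Q(t-k-1)\ge\lambda^{-k}\frac{eV_k}{\delta^\circ}Q(t-k-1).$$
Since $\lambda\le\sigma_0$, it follows that
$$L\sigma_0^{-k}V_kQ(t-k-1)\le\frac{L\delta^\circ}{e}\Big(\frac\lambda{\sigma_0}\Big)^2Q(t-1)\le\lambda^{-1}Q(t-1).$$
Apply (7) with $\nu=t-1$ and $\eta=\sigma_0$, and then (21):
$$X(t)\le C+\lambda^{-1}(1+\lambda\delta_t)Q(t-1)\le Q(t).\qquad∎$$

## Appendix C: Proof of Theorem 2

Put $h=(1-\theta)\ln\lambda-\theta\ln a$, so that $\mu^*=\delta^*h$.

*Part (i).* Apply Lemma 2 with $\delta_t=\|g_t-g_{t-1}\|_{\sigma\infty}$. Since $\lambda\delta^*\le\sigma\delta^*<1$, we have $\delta^\circ=\delta^*$. By (10) and $\varphi(z)\le z$,
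$$\sum_{i=n+1}^t\kappa_i\le\Big(\ln\lambda-\frac{\mu^*-\mu}{\delta^*}\Big)(t-n)+\alpha\Big(\frac1{\delta^*}+\ln(\lambda a)\Big).$$
Summing the geometric series in (9) and using Theorem 1(i) gives the stated gain.

*Part (ii), Step 1: parameters.* Choose $\delta\in(\delta^*,1/\sigma)$ with $\delta\max\{h,0\}<\mu$. Put
$$J=L\delta\sigma^3/\sigma_0^2,\qquad\ell=L/\sigma_0,\qquad\Delta=\max\{a,J\}.$$
Then $J>e(\sigma/\lambda)^3\ge e$. Also $J/\sigma=\ell\delta\sigma^2/\sigma_0<\ell$, and so
$$\delta<1/\sigma<J/\sigma<\ell.\tag{22}$$
By the definition of $\lambda$, we have $3h\le1-\theta$, with equality unless $\lambda=\sigma$. Hence
$$h\ln\big(e\sigma^3/\lambda^3\big)+\theta\ln a-(1-\theta)\ln\sigma=(3h-1+\theta)\ln(\sigma/\lambda)=0.$$
There is therefore a number $f$ with
$$0<f<\frac{1-\theta}3,\qquad\delta f<\mu,\qquad f\ln J+\theta\ln a>(1-\theta)\ln\sigma.\tag{23}$$
If $h>0$, take $f$ slightly below $h$. If $h\le0$, then $\lambda=\sigma$ and $\theta\ln a\ge(1-\theta)\ln\sigma$, so any small $f>0$ works.

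*Step 2: the data.* Assign a mode $0$, $+$ or $-$ to each time, periodically with period $N$. One period consists of the following, in order:

- $n_0=\lfloor\theta N\rfloor$ times in mode $0$;
- $n_1=\lfloor fN/2\rfloor$ repetitions of the pair of *blocks* $(-,+,+)$, $(+,-,-)$;
- mode $-$ for the remaining $N-n_0-6n_1>0$ times.

Set $a_\tau=a$ in mode $0$ and $L_\tau(\sigma_0)=L$ in modes $\pm$. Let all other gain bounds be infinite. Let $D$ be $0$ between times of equal mode, $\delta$ between modes $+$ and $-$, and $\Delta$ between mode $0$ and modes $\pm$. This is a pseudometric.

The variation per period is at most $2n_1\delta+2\Delta$, which is at most $\mu N$ for large $N$. Every admissible loop thus satisfies (10) for some $\alpha$, with $U$ the set of times in mode $0$. It also has only one snapshot per mode.

The quantities in (5) depend on $\tau$ only through its mode, so we index them by mode. Since $\Delta\ge a$, (5b) becomes
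$$B_0(t)=aR(t-1),\qquad B_\pm(t)=\min\big\{b_\pm(t),\ b_\mp(t)+\delta R(t-1),\ (a+\Delta)R(t-1)\big\}.\tag{24}$$
If $n_0=0$, the terms that involve mode $0$ are absent.

*Step 3: a growing lower bound.* Define a positive sequence $r$ by
$$\frac{r(t)}{r(t-1)}=\begin{cases}a&\text{if $t$ is in mode }0,\\ J/\sigma&\text{if $t$ is the last time of a block},\\ 1/\sigma&\text{otherwise.}\end{cases}$$
Call a sign $\nu\in\{+,-\}$ *idle* at $t$ if it is not the mode at $t$. We claim that, for all $t\ge0$,
$$R(t)\ge r(t),\qquad E_\nu(t)\ge\delta\max\{r(t-1),\ r(t)/\ell\}\quad\text{for each idle }\nu.\tag{25}$$
Since $R\ge1$ and $E_\nu\ge1$, we can scale $r$ so that (25) holds for $t=0,1,2$. Let $t\ge3$, and assume (25) at earlier times.

Suppose first that $t$ is in mode $0$. By (24) and (5d), both $X(t)$ and $E_\pm(t)$ are at least $aR(t-1)\ge r(t)\ge r(t-1)$. Since $\delta<\min\{1,\ell\}$, (25) follows.

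Suppose now that $t$ is in mode $+$ or $-$. Some sign $\nu'$ was idle at $t-1$, so
$$b_{\nu'}(t)\ge\ell E_{\nu'}(t-1)\ge\delta r(t-1).$$
By (24), $B_{\nu'}(t)\ge\delta r(t-1)$. For the sign $\nu$ that is idle at $t$, we then have
$$E_\nu(t)\ge\min\{\delta R(t-1),\ B_+(t)+B_-(t)\}\ge\delta r(t-1).$$
By (22), $r(t)\le\ell r(t-1)$, which gives the second inequality in (25).

If $t$ does not end a block, the first inequality follows from $R(t)\ge R(t-1)/\sigma$. Otherwise, by symmetry, let the modes at $t-2,t-1,t$ be $-,+,+$. Then
$$r(t)=J\sigma^{-3}r(t-3)=L\delta\sigma_0^{-2}r(t-3).$$
The sign $+$ is idle at $t-2$, and the sign $-$ is idle at $t-1$. Therefore
$$b_+(t)\ge L\sigma_0^{-2}E_+(t-2)\ge L\sigma_0^{-2}\delta r(t-3)=r(t),$$
$$b_-(t)\ge L\sigma_0^{-1}E_-(t-1)\ge L\sigma_0^{-1}\sigma^{-1}\delta r(t-3)\ge r(t).$$
Also $\Delta R(t-1)\ge Jr(t-1)\ge r(t)$. By (24), $R(t)\ge B_+(t)\ge r(t)$. This completes the induction.

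*Step 4: instability.* Over one period, $r$ is multiplied by $a^{n_0}\sigma^{n_0-N}J^{2n_1}$. By (23), this factor exceeds $1$ for all large $N$. Hence $\max_{n\le t}X(n)\ge R(t)$ grows exponentially, and Theorem 1(ii) supplies the required loop. ∎

## Appendix D: Proof of Theorem 3

Use the data $L_\tau(\sigma_0)=L$ and $D(\tau,\nu)=d|\tau-\nu|$, with all other gain bounds infinite. Write $E^j(t)=E_{t-j}(t)$, and define $b^j(t)$ and $B^j(t)$ in the same way. Set all quantities to zero for $t<0$. Then, for $t\ge0$, (5) reads
$$\begin{aligned}
b^j(t)&=L\max_{k\ge1}\sigma_0^{-k}E^{j-k}(t-k),\\
B^j(t)&=\inf_i\{b^i(t)+d|i-j|R(t-1)\},\\
E^j(t)&=1+\min\{d|j|R(t-1),\ B^0(t)+B^j(t)\},
\end{aligned}$$
together with $X(t)=1+B^0(t)$ and the rule (5c) for $R$. These rules preserve order and do not depend on $t$. By induction, every quantity is nondecreasing in $t$. In particular, $R=X$.

From (12) and (13),
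$$1+d\Lambda r\le\Phi(r)\le1+L/\sigma_0+d\Lambda r\qquad(r\ge0).\tag{26}$$
Also, $\Phi(r)/r$ is strictly decreasing for $r>0$, so $\Phi$ has at most one positive fixed point.

*Sufficiency.* Inequality (7) with $\nu=t-j$ gives $X(t)\le\Phi(X(t-1))$. If $d\Lambda<1$, then (26) yields $X(t)\le(1+L/\sigma_0)/(1-d\Lambda)$. This argument does not use $L\ge\sigma_0$.

*Necessity and the exact gain.* Suppose $X(t)\uparrow\gamma<\infty$, and put $\beta=d\gamma$. Since $E^j(t)\le1+\beta|j|$, the quantities above increase to finite limits $E^j$, $b^j$ and $B^j$. Increasing limits commute with the supremum over $k$. They also commute with the infimum over $i$, because for $t\ge1$ only the finitely many $i$ with $d|i-j|\le b^j$ matter. Hence
$$b^j=L\sup_{k\ge1}\sigma_0^{-k}E^{j-k},\qquad B^j=\min_i\{b^i+\beta|i-j|\},\qquad E^j=1+\min\{\beta|j|,\ B^0+B^j\}.$$

We show that $E^j=1+\beta|j|$. The sequences $B^j$ and $E^j$ are $\beta$-Lipschitz in $j$. Since $L\ge\sigma_0$, we have $b^i\ge E^{i-1}$, and therefore
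$$B^j\ge\min_i\{E^{i-1}+\beta|i-j|\}=E^{j-1}.$$
Thus $Z^j=E^j-1$ satisfies $0\le Z^j\le\beta|j|$ and
$$Z^j\ge\min\{\beta|j|,\ 2+Z^{-1}+Z^{j-1}\}.\tag{27}$$
By induction on $n$, (27) gives $Z^j\ge\min\{\beta|j|,2n\}$ for all $j\le0$ and all $n\ge0$. So $Z^j=\beta|j|$ for $j\le0$, and in particular $Z^{-1}=\beta$. Induction on $j$ in (27) then gives $Z^j=\beta j$ for $j\ge1$.

It follows that
$$\gamma=1+B^0=1+\min_{j\in\mathbb Z}\Big\{\beta|j|+L\max_{k\ge1}\sigma_0^{-k}(1+\beta|k-j|)\Big\}=\Phi(\gamma),$$
because a negative $j$ gives a larger value than $j=0$. By (26), $\gamma\ge1+d\Lambda\gamma$, which forces $d\Lambda<1$.

Thus $X$ is bounded exactly when $d\Lambda<1$, and its supremum is then the fixed point of $\Phi$. Theorem 1 completes the proof. ∎
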